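# McLINDEN'S ANALOGUE OF MOREAU'S THEOREM IN REFLEXIVE FUNCTION SPACES, WITH APPLICATION TO COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

McLinden showed, under an interiority condition, that every nonnegative vector $z\in R^n$ is a coordinatewise product $xy$ with $x,y\ge0$ and $y\in\partial f(x)$, and he described the behavior of the factors as $z\to0$. We extend these results to infinite dimensions. For a maximal monotone operator on $L^p$, $1<p<\infty$, or on any reflexive solid function space, we give a necessary and sufficient condition for every nonnegative integrable function to factor in this way. Under this condition, as $z\to0$ along a strictly positive ray, all weak cluster points of the factors are maximally complementary solutions of the associated complementarity problem. If a strictly complementary solution exists, the factors converge to a weighted center of the solution set, weakly and in measure, though not always in norm. With a relaxed form of the factorization, existence and primal convergence extend to other reflexive function spaces, such as Sobolev spaces. The proofs pass through a multiplicative analogue of Minty's theorem which involves no norm.

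**1. Introduction.** Let $X$ be a Banach space of measurable functions on a $\sigma$-finite measure space $(\Omega,\mu)$. Let $Q$ be its cone of nonnegative functions and $Q^*$ the dual cone, and let $T\subset X\times X^*$ be the graph of a maximal monotone operator. We study the complementarity problem

$$(C_0)\qquad \text{find }(x,y)\in T\cap(Q\times Q^*)\text{ with }\langle x,y\rangle=0$$

by means of its perturbations

$$(C_z)\qquad \text{find }(x,y)\in T\cap(Q\times Q^*)\text{ with }xy=z,$$

where $z\ge0$ is integrable. When $T=\partial f$, these are the optimality conditions for minimizing $f$ over $Q$, without and with the barrier $-\int z\log x$.

McLinden [14] treated $X=R^n$ and $T=\partial f$, assuming that $\operatorname{dom}f$ and $\operatorname{dom}f^*$ each contain a strictly positive vector. He proved that $(C_z)$ is always solvable, and that for $z>0$ the solution is unique and parametrizes the strictly positive part of $T$ homeomorphically [14, Theorems 1 and 4]. This is Moreau's theorem [18] with the sum $x+y$ replaced by the product. He then let $z\to0$ in a fixed positive direction. All cluster points have maximal support, and if $(C_0)$ has a strictly complementary solution, the trajectory converges to the solution maximizing a weighted geometric mean [14, Theorems 8 and 9].

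The theory was later carried over to maximal monotone operators on $R^n$ [15], [9], and to semidefinite and symmetric cones [17], [23], [4]. Without extra assumptions, barrier trajectories can oscillate badly even for smooth data [8]. All of that work is finite-dimensional, whereas Moreau's theorem holds in Hilbert space.

In function spaces, barrier paths have been analyzed for particular classes of control problems [22], [21], [19]; see also the recent paper [2]. For $T=-\Delta$, problem $(C_z)$ is a singular elliptic equation solved in [3]. The closest general results concern the case where $f$ is the indicator of a convex set. They are Lozanovskii's factorization theorem [13] and the existence of log-optimal elements in mathematical finance [12], [11]. We know of no earlier solvability criterion for general $T$ in this setting, nor of a general theorem identifying the limit of the trajectory.

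The usual cones have empty interior, and a strictly positive pair in $T$ no longer suffices (Example 1). The appropriate hypothesis is the following.

> (H) For every $(u,v)\in X\times X^*$ there are $(x,y)\in T$ and $\varepsilon>0$ with $x-\varepsilon u\in Q$ and $y-\varepsilon v\in Q^*$.

For subdifferentials on $R^n$, this is equivalent to McLinden's assumption.

We begin in §2 without any Banach space. A monotone set of strictly positive pairs with integrable products is maximal if and only if every strictly positive integrable function is one of its products (Theorem 1). This gives the factorization for convex functionals which are lower semicontinuous in measure, under the literal hypothesis of [14] (Corollary 1A).

In §3 we take $X$ reflexive. Under (H) we prove existence for all $z\ge0$, and uniqueness and continuous dependence of $x$ for $z>0$ (Theorem 2). If $X$ is not solid, the equation $xy=z$ has to be relaxed. If $X$ is solid, (H) is also necessary: when it fails, $(C_z)$ is solvable only for a meager set of $z$ (Theorem 3).

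In §4 we let $z\to0$ in a direction $a>0$. We bound the asymptotic distance of the trajectory from the weighted center in terms of the $a$-weight of the set where strict complementarity fails (Theorem 4). When that weight is zero we obtain convergence in measure and, for reflexive $X$ under (H), weak convergence (Theorem 5). For $X=R^n$, these results give back Theorems 1, 3, 4, 8 and 9 of [14]. In §5 we show that norm convergence can fail and that reflexivity cannot be dropped.

Pointwise relations hold almost everywhere, $\int$ means $\int_\Omega d\mu$, and $\sigma(x)=\{x>0\}$. The support of a family of functions is the essential union of their supports. The space $L^0$ of finite measurable functions carries convergence in measure with respect to a fixed probability $\pi$ equivalent to $\mu$. We write $L^1_{++}=\{z\in L^1\mid z>0\}$, and $\psi_C$ for the convex indicator of $C$. We set $0/0=0\cdot\infty=0$ and $c/0=\infty$ for $c>0$. Thus $(\alpha,s)\mapsto\alpha^2/s$ is convex and lower semicontinuous on $[0,\infty)^2$.

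**2. A multiplicative analogue of Minty's theorem.** An *average* of a sequence $(s_m)$ is a sequence with $\bar s_m\in\operatorname{conv}\{s_k\mid k\ge m\}$. We use two substitutes for compactness.

(A) A sequence in a bounded convex subset of $L^0_+$ has an average converging a.e. to an element of $L^0_+$ [6, Lemma A1.1].

(B) A family of bounded closed convex subsets of $L^0_+$ with the finite intersection property has a common point [25, Theorem 3.1].

Both apply to pairs of functions, by taking two copies of $\Omega$. Note that $\{x\in L^0_+\mid\int x\rho\le r\}$ is closed and bounded whenever $\rho>0$.

For indicator functions, the first result is essentially [11, Theorem 1.1(4)].

PROPOSITION 1. *Let $f:L^0_+\to(-\infty,\infty]$ be proper convex with closed bounded sublevel sets, and suppose every element of $\operatorname{dom}f$ vanishes outside $D$. For each $z\in L^1_+$ there is $x\in\operatorname{dom}f$ such that*

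$$f(x)+\int zu/x\le f(u)+\int_Dz\qquad\forall u\in\operatorname{dom}f.\tag{2.1}$$

*Proof.* For fixed $u$, the solutions $x$ of (2.1) form a bounded convex set, which is closed by Fatou's lemma. By (B) it suffices to treat finitely many $u_1,\dots,u_k$.

Put $\bar u=\sum u_i$ and $D'=\sigma(\bar u)$. On the unit simplex consider

$$\Phi(\lambda)=\sum\lambda_if(u_i)-\int_{D'}z\log\Big(\sum\lambda_iu_i/\bar u\Big).$$

The logarithm is nonpositive, so $\Phi$ is lower semicontinuous. It is finite at the barycenter. Let $\lambda$ be a minimizer and $x=\sum\lambda_iu_i$. Then $x>0$ on $D'\cap\sigma(z)$. Moving $\lambda$ toward the $j$th vertex gives

$$\int_{D'}z\,t^{-1}\log\big(1+t(u_j/x-1)\big)\le f(u_j)-\sum\lambda_if(u_i)\le f(u_j)-f(x).$$

For $0<t\le1/2$ the integrand is at least $-2z\log2$. Fatou's lemma, as $t\downarrow0$, yields (2.1) for $u_j$. ∎

Let

$$\mathcal P=\{(x,w)\in L^0\times L^0\mid x>0,\ w>0,\ xw\in L^1\}.$$

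Say that $(x_m,w_m)\to(x,w)$ in $\mathcal P$ if both components converge in measure and $\int x_mw_m\to\int xw$. Call $\Gamma\subset\mathcal P$ *monotone* if

$$\int(xw'+x'w)\le\int(xw+x'w')\qquad\forall(x,w),(x',w')\in\Gamma.\tag{2.2}$$

Maximality is understood within $\mathcal P$. The next theorem parallels Minty's [16], and its existence proof follows the pattern of the Debrunner–Flor extension theorem [5].

THEOREM 1. *Let $\Gamma\subset\mathcal P$ be monotone.*

(i) *If $(x,w),(x',w')\in\Gamma$ have products $z,z'$, then*

$$\|\sqrt{xw'}-\sqrt{x'w}\|_2\le\|\sqrt z-\sqrt{z'}\|_2.\tag{2.3}$$

*The product map $(x,w)\mapsto xw$ is one-to-one on $\Gamma$.*

(ii) *$\Gamma$ is maximal if and only if the product map takes $\Gamma$ onto $L^1_{++}$.*

(iii) *In that case the product map is a homeomorphism of $\Gamma$ onto $L^1_{++}$.*

*Proof.* Subtracting $2\int\sqrt{zz'}$ from both sides of (2.2) gives (2.3). The function $(zz')^{1/4}$ lies between $\sqrt{xw'}$ and $\sqrt{x'w}$, and also between $\sqrt z$ and $\sqrt{z'}$. Hence

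$$|\sqrt{x'w}-\sqrt z|\le|\sqrt{x'w}-\sqrt{xw'}|+|\sqrt{z'}-\sqrt z|,$$

so that

$$\|\sqrt w(\sqrt{x'}-\sqrt x)\|_2\le2\|\sqrt z-\sqrt{z'}\|_2\le2\|z-z'\|_1^{1/2}.\tag{2.4}$$

The same holds with the roles of the components exchanged. Thus the product map is one-to-one with continuous inverse. It is itself continuous by Scheffé's lemma. This proves (i) and reduces (iii) to (ii).

If the product map is onto, injectivity shows that $\Gamma$ has no proper monotone extension. Conversely, let $\Gamma$ be maximal and fix $z\in L^1_{++}$. For $\gamma=(x',w')\in\Gamma$ define

$$F_\gamma(x)=\int(xw'+zx'/x)-\int z-\int x'w',\qquad x\in L^0_+.$$

The sets $\{F_\gamma\le0\}$ are bounded, closed and convex. A common point $x$ is strictly positive, and $\Gamma\cup\{(x,z/x)\}$ is then monotone, so $(x,z/x)\in\Gamma$. By (B), it remains to treat finitely many $\gamma_i=(x_i,w_i)$, $1\le i\le k$.

Let $U$ be the set of $t\in R^k$ for which some $x$ satisfies $F_{\gamma_i}(x)\le t_i$ for all $i$. It is convex, bounded below, and stable under adding nonnegative vectors. It is closed by (A) and Fatou's lemma.

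Take $\lambda_i>0$ with $\sum\lambda_i=1$, and put $\bar x=\sum\lambda_ix_i$ and $\bar w=\sum\lambda_iw_i$. Summing (2.2) with weights $\lambda_i\lambda_j$ gives $\int\bar x\bar w\le\sum\lambda_i\int x_iw_i$. For $x=\sqrt{z\bar x/\bar w}$ we therefore have

$$\sum\lambda_iF_{\gamma_i}(x)=2\int\sqrt{z\bar x\bar w}-\int z-\sum\lambda_i\int x_iw_i\le0.$$

So for every strictly positive $\lambda$, the set $U$ contains a point with $\lambda\cdot t\le0$.

If $0\notin U$, separation gives $\lambda\ge0$ with $\inf_U\lambda\cdot t>0$. Since $U$ is bounded below, this persists when a small positive constant is added to each $\lambda_i$, a contradiction. Hence $0\in U$, as required. ∎

In $R^n$, estimate (2.4) makes the inverse map locally Lipschitz. This recovers the almost everywhere differentiability in [14, Corollary 5A].

COROLLARY 1A. *Let $f:L^0_+\to(-\infty,\infty]$ be convex and lower semicontinuous, and put*

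$$f^+(w)=\sup\Big\{\int xw-f(x)\ \Big|\ x\in\operatorname{dom}f\Big\},\qquad w\in L^0_+.$$

*If $\operatorname{dom}f$ and $\operatorname{dom}f^+$ each contain a strictly positive function, then*

$$\Gamma_f=\Big\{(x,w)\in\mathcal P\ \Big|\ f(x)+f^+(w)=\int xw\Big\}$$

*is maximal monotone. In particular each $z\in L^1_{++}$ is the product of exactly one pair in $\Gamma_f$.*

*Proof.* The inequality $\int xw\le f(x)+f^+(w)$ shows that $\Gamma_f$ is monotone and that the sublevel sets of $f$ are bounded. Apply Proposition 1 with $z>0$ and $D=\Omega$. Taking $u>0$ in (2.1) shows $x>0$. Taking the supremum over $u$ shows $f(x)+f^+(z/x)\le\int z$. Hence $(x,z/x)\in\Gamma_f$, and Theorem 1 applies. ∎

When $f$ is the indicator of the positive unit ball of a Banach function space with the Fatou property, this is Lozanovskii's factorization [13].

**3. The factorization problem for maximal monotone operators.** By a *function space* we mean a Banach space $X\subset L^0$ which is continuously embedded and contains a strictly positive function. In this section and the next, $X$ is a reflexive function space and $T\subset X\times X^*$ is maximal monotone.

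We call $X$ *solid* if $x\in X$ and $|u|\le|x|$ imply $u\in X$ and $\|u\|\le\|x\|$. In that case $X^*$ is again a reflexive solid function space, with $\langle x,y\rangle=\int xy$ [24, Chapter 15].

In general, functionals on $X$ need not be functions. For measurable $w:\Omega\to[0,\infty]$ and $y\in X^*$, write

$$w\preceq y\quad\Longleftrightarrow\quad\int uw\le\langle u,y\rangle\quad\forall u\in Q.$$

This forces $w$ to be finite. From now on, the equation $xy=z$ in $(C_z)$ means

$$z/x\preceq y,\qquad\langle x,y\rangle=\int z.\tag{3.1}$$

For solid $X$ we have $w\preceq y$ exactly when $w\le y$, and (3.1) is the pointwise equation $xy=z$.

LEMMA 1. *A bounded sequence in $X$ which converges in measure has its limit in $X$ and converges to it weakly.*

*Proof.* Every subsequence has a further subsequence converging both a.e. and weakly. By Mazur's theorem some average of the latter converges in norm, so the two limits agree. ∎

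Put $K=Q\times Q^*$. Identify $X\times X^*$ with its dual through

$$[(x,y),(x',y')]=\langle x,y'\rangle+\langle x',y\rangle.$$

The cone $K$ is then self-dual. The Fitzpatrick function of $T$ is

$$\varphi(p)=\sup\{[p,p']-\langle x',y'\rangle\mid p'=(x',y')\in T\}.$$

It is closed proper convex and satisfies

$$\langle x,y\rangle\le\varphi(x,y)\le\varphi^*(x,y),\tag{3.2}$$

with equality on the left exactly on $T$ [7].

We also use Fenchel duality in the following form [1]. If $h_1,h_2$ are closed proper convex functions on a Banach space and $\operatorname{dom}h_1-\operatorname{dom}h_2$ is absorbing, then

$$\inf(h_1+h_2)=\max_p\{-h_1^*(p)-h_2^*(-p)\}.$$

The idea of combining these two tools comes from Simons and Zălinescu [20].

PROPOSITION 2. *Condition* (H) *holds if and only if $\operatorname{dom}\varphi-K$ is absorbing. In that case $(C_z)$ has a solution for every $z\in L^1_+$.*

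*Proof.* Since $T\subset\operatorname{dom}\varphi$, condition (H) implies that the convex set $A=\operatorname{dom}\varphi-K$ is absorbing. Assume from now on only that $A$ is absorbing. Fix $z\in L^1_+$, put $\zeta=\int z$, and let

$$C=\{(x,y)\in K\mid z/x\preceq y\},\qquad g(p')=\inf_{p\in C}[p,p'].$$

The set $C$ is convex, it is closed by Fatou's lemma, and $C+K\subset C$. Testing with $u=x$ shows that $\langle x,y\rangle\ge\zeta$ on $C$. We claim that $C$ is nonempty and that

$$0\le g(x',y')\le\zeta+\langle x',y'\rangle\qquad\forall(x',y')\in K.\tag{3.3}$$

For $\varepsilon>0$, let $f(u)=\langle u,y'\rangle+\varepsilon\|u\|$ on $Q$, and $f=\infty$ elsewhere on $L^0_+$. Its sublevel sets are bounded in measure, and closed in measure by Lemma 1. Proposition 1 gives $x\in Q$ with

$$f(x)+\int zu/x\le f(u)+\zeta\qquad\forall u\in Q.$$

Taking $u=0$ gives $\langle x,y'\rangle\le\zeta$. Replacing $u$ by $tu$ and letting $t\to\infty$ gives

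$$\int zu/x\le\langle u,y'\rangle+\varepsilon\|u\|\qquad\forall u\in Q.$$

The left side is additive and positively homogeneous on $Q$, and the right side is sublinear on $X$. The Hahn–Banach sandwich theorem gives $y$ with $z/x\preceq y$ and $\|y-y'\|\le\varepsilon$. Thus $(x,y)\in C$ and

$$[(x,y),(x',y')]\le\zeta+\langle x',y'\rangle+\varepsilon\|x'\|.$$

Letting $\varepsilon\downarrow0$ proves the claim.

Since $C+K\subset C$, we have $g=-\infty$ off $K$. So $-g$ is the support function of $-C$, and its domain is $K$. By (3.2) and (3.3), $\varphi-g\ge-\zeta$ everywhere. Fenchel duality now gives $(x,y)\in C$ with $\varphi^*(x,y)\le\zeta$. Hence

$$\zeta\le\langle x,y\rangle\le\varphi(x,y)\le\varphi^*(x,y)\le\zeta,$$

and $(x,y)$ solves $(C_z)$.

Finally, given $q\in X\times X^*$, choose $\varepsilon>0$ with $2\varepsilon q\in A$. Replacing $T$ by $T-\varepsilon q$ replaces $A$ by $A-\varepsilon q$. This set contains $\frac12A$ and so is absorbing. By what has been proved, $T-\varepsilon q$ meets $K$. This is (H). ∎

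THEOREM 2. *Assume* (H).

(i) *For every $z\in L^1_+$, the solutions of $(C_z)$ form a nonempty weakly compact convex set. They remain bounded when $\int z$ remains bounded.*

(ii) *For $z>0$, all solutions have the same first component $x^z$, and*

$$\Gamma_T=\{(x^z,z/x^z)\mid z\in L^1_{++}\}$$

*is maximal monotone in $\mathcal P$. The map $z\mapsto x^z$ is continuous from $L^1_{++}$ into $L^0$, and into $X$ with its weak topology.*

(iii) *If $X$ is solid, the second component $y^z=z/x^z$ is unique as well and has the corresponding continuity properties. Moreover $\Gamma_T=T\cap\mathcal P$.*

*Proof.* In the notation of the last proof, the solution set is $\{p\in C\mid\varphi(p)\le\zeta\}$. It is therefore nonempty, closed and convex. Given $q$, use (H) to choose $p'=(x',y')\in T$ with $p'-\varepsilon q\in K$. Every solution $p$ satisfies

$$\varepsilon[p,q]\le[p,p']\le\int z+\langle x',y'\rangle.$$

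The uniform boundedness principle completes the proof of (i).

Let $(x,y)$ and $(x',y')$ solve $(C_z)$ and $(C_{z'})$, with $z,z'>0$. Put $w=z/x$ and $w'=z'/x'$. Then $(x,w),(x',w')\in\mathcal P$, and

$$\int(xw'+x'w)\le\langle x,y'\rangle+\langle x',y\rangle\le\int z+\int z'.$$

These pairs thus form a monotone set whose products fill $L^1_{++}$. Theorem 1, part (i) above and Lemma 1 give (ii). For (iii), apply Lemma 1 in $X^*$ as well. ∎

COROLLARY 2A. *Let $T=\partial f$, with $f$ closed proper convex on $X$. Then* (H) *holds if and only if $\operatorname{dom}f-Q$ and $\operatorname{dom}f^*-Q^*$ are absorbing.*

*Suppose this is so and $X$ is solid. Given $z\in L^1_+$, fix any $(u,v)\in K$ with $uv=z$, and consider*

$$(P_z)\quad\min_{x\in Q}\Big\{f(x)-\int_{\sigma(z)}z\log\frac xu\Big\},\qquad(P_z^*)\quad\min_{y\in Q^*}\Big\{f^*(y)-\int_{\sigma(z)}z\log\frac yv\Big\}.$$

*Both minima are finite and attained, and their sum is $\int z$. A pair $(x,y)$ solves $(C_z)$ if and only if $x$ solves $(P_z)$ and $y$ solves $(P_z^*)$.*

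*Proof.* Fenchel's inequality gives $\varphi(x,y)\le f(x)+f^*(y)$. Thus

$$T\subset\operatorname{dom}f\times\operatorname{dom}f^*\subset\operatorname{dom}\varphi,$$

and the first assertion follows from Proposition 2.

The two integrands are bounded above by $xv$ and $uy$, so both integrals are defined in $[-\infty,\infty)$. For $(x,y)\in K$,

$$f(x)+f^*(y)\ge\int xy\ge\int z+\int_{\sigma(z)}z\log\frac{xy}z.$$

Equality holds throughout exactly when $(x,y)$ solves $(C_z)$. Such a pair exists by Theorem 2, and the remaining assertions follow. ∎

The normalization by $u$ and $v$ is needed because $z\log z$ need not be integrable. For solid spaces, the hypothesis of Theorem 2 cannot be weakened.

THEOREM 3. *If $X$ is solid, the following are equivalent.*

(a) *Condition* (H) *holds.*

(b) *$(C_z)$ is solvable for every $z\in L^1_+$.*

(c) *$T\cap\mathcal P$ is maximal monotone in $\mathcal P$.*

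(d) *The set of $z$ for which $(C_z)$ is solvable is not meager in $L^1_+$.*

*Proof.* Theorems 2 and 1 give (a) ⇒ (b) ⇒ (c). Under (c), every $z\in L^1_{++}$ is a product. The set $L^1_{++}$ is dense in $L^1_+$, and it is a $G_\delta$ because $z\mapsto\pi\{z=0\}$ is upper semicontinuous. Hence (c) ⇒ (d).

Assume (d), and put

$$B_n=\{(x,y)\in T\cap K\mid\|x\|\le n,\ \|y\|\le n\}.$$

For some $n$, the closure of $\{xy\mid(x,y)\in B_n\}$ contains a set $\{z\in L^1_+\mid\|z-z_0\|_1\le\delta\}$ with $z_0\in L^1_+$ and $\delta>0$.

Let $(u,v)\in K$ satisfy $\|u\|=\|v\|=\int uv=1$. The functional $z\mapsto\int\sqrt{zuv}$ is continuous on $L^1_+$, and its value at $z_0+\delta uv$ is at least $\sqrt\delta$. So some $(x,y)\in B_n$ satisfies

$$\frac\delta2\le\Big(\int\sqrt{xy\,uv}\Big)^2\le\langle x,v\rangle\langle u,y\rangle.$$

Each factor on the right is at most $n$, so each is at least $c=\delta/2n$.

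Every unit vector of $Q$ occurs as $u$ in such a pair: take the absolute value of a norming functional. By reflexivity, every unit vector of $Q^*$ occurs as $v$. Since $B_n\subset K$, it follows that

$$\sup_{p\in B_n}[p,(u,v)]\ge c\max\{\|u\|,\|v\|\}\qquad\forall(u,v)\in K.\tag{3.4}$$

Let $W$ be the closed convex hull of $B_n$. It is weakly compact, so $W-K$ is closed and convex. The support function of $W-K$ is infinite off $K$ and satisfies the lower bound (3.4) on $K$. Hence $W-K$ contains a ball about the origin. Finally $\varphi\le n^2$ on $B_n$, so $W\subset\operatorname{dom}\varphi$. Proposition 2 gives (a). ∎

**4. Limiting behavior of the trajectories.** Let $\Gamma\subset\mathcal P$ be any maximal monotone set. The part of the solution set is played by

$$S=\Big\{(x,w)\in L^0_+\times L^0_+\ \Big|\ \int(xw'+x'w)\le\int x'w'\quad\forall(x',w')\in\Gamma\Big\}.$$

This set is closed, convex and bounded, and it contains $(0,0)$. Let $I$ and $J$ be the supports of its first and second projections.

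Say that $z_m\in L^1_{++}$ *tends to $0$ in the direction $a$* if

$$\zeta_m=\int z_m\to0,\qquad a_m=z_m/\zeta_m\to a\ \text{ in }L^1.$$

The basic example is $z_m=\zeta_ma$ with $a>0$ and $\int a=1$. Throughout this section $a\ge0$, $\int a=1$, and $a>0$ on $I\cup J$. Put

$$\nu=\int_{\Omega\setminus(I\cup J)}a.$$

Let $(x_m,w_m)$ be the pair in $\Gamma$ with product $z_m$. An *averaged limit* is an a.e. limit of an average of this sequence.

PROPOSITION 3. *The set $I\cap J$ is null. If $z_m\to0$ in the direction $a$, every subsequence of $(x_m,w_m)$ has an averaged limit. Each averaged limit $(\bar x,\bar w)$ belongs to $S$ and satisfies $\sigma(\bar x)=I$, $\sigma(\bar w)=J$, and*

$$\int_Ia\,x/\bar x+\int_Ja\,w/\bar w\le1\qquad\forall(x,w)\in S.\tag{4.1}$$

*Moreover, there is exactly one $(\tilde x,\tilde w)\in S$ such that*

$$\int_Ia\,x/\tilde x+\int_Ja\,w/\tilde w\le1-\nu\qquad\forall(x,w)\in S.\tag{4.2}$$

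*Proof.* For $(x',w')\in\Gamma$, monotonicity gives

$$\int(x_mw'+x'w_m)\le\zeta_m+\int x'w'.$$

By (A) and Fatou's lemma, averaged limits exist and lie in $S$.

For $(x,w)\in S$, the definition of $S$ gives $\int(xw_m+x_mw)\le\zeta_m$. Equivalently,

$$\int a_m(x/x_m+w/w_m)\le1.\tag{4.3}$$

Average the functions $\sqrt{a_m}$ with the same coefficients as $(x_m,w_m)$. These averages converge to $\sqrt a$ in $L^2$, hence a.e. along a subsequence. Convexity and lower semicontinuity of $\alpha^2/s$, together with Fatou's lemma, turn (4.3) into (4.1).

Finiteness of the integrals in (4.1) forces $\sigma(\bar x)=I$ and $\sigma(\bar w)=J$. Taking $(x,w)=(\bar x,\bar w)$ gives $\int_Ia+\int_Ja\le1$. This applies to every strictly positive probability density $a$, so $I\cap J$ is null.

Consequently $\Sigma=\{x+w\mid(x,w)\in S\}$ is closed, bounded and convex, and $x+w$ determines $(x,w)$. Proposition 1, with $f=\psi_\Sigma$, $z=a$ and $D=I\cup J$, gives (4.2). If $s,s'\in\Sigma$ both correspond to solutions of (4.2), they are positive on $I\cup J$, and adding their inequalities gives

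$$\int_{I\cup J}a\,(s/s'+s'/s-2)\le0.$$

Hence $s=s'$. ∎

We call $(\tilde x,\tilde w)$ the *$a$-center*. It depends only on the restriction of $a$ to $I\cup J$, up to a constant factor. Since $\log t\le t-1$, condition (4.2) says in particular that

$$\int_Ia\log(x/\tilde x)+\int_Ja\log(w/\tilde w)\le0\qquad\forall(x,w)\in S.$$

Thus the $a$-center maximizes the weighted geometric mean, as in [14, Proposition 5].

The next theorem passes from averages to the trajectory itself. The use of bounded concave test functions for this purpose is familiar from [6] and [25].

THEOREM 4. *Let $z_m\to0$ in the direction $a$. Define $r_m=x_m/\tilde x$ on $I$ and $r_m=w_m/\tilde w$ on $J$.*

(i) *$x_m\to0$ in measure off $I$, and $w_m\to0$ in measure off $J$.*

(ii) *For every $M>0$,*

$$\limsup_{m\to\infty}\int_{I\cup J}a\,\min\Big\{\frac{(r_m-1)^2}{r_m},\,M\Big\}\le\nu.\tag{4.4}$$

(iii) *If $\nu=0$, then $(x_m,w_m)\to(\tilde x,\tilde w)$ in measure, and*

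$$\zeta_m^{-1}(\tilde xw_m+x_m\tilde w)\to a\quad\text{in }L^1.$$

*Proof.* Choose a subsequence along which $\int_{\Omega\setminus I}\min\{x_m,1\}\,d\pi$ tends to its upper limit, and take an averaged limit $(\bar x,\bar w)$ of that subsequence. By concavity and dominated convergence, the upper limit is at most

$$\int_{\Omega\setminus I}\min\{\bar x,1\}\,d\pi=0.$$

The argument for $w_m$ is the same, and (i) follows.

Apply this reasoning to $\int_{I\cup J}a\min\{r_m,M+2\}$. Since the averaged limit lies in $S$, inequality (4.2) gives

$$\limsup\int_{I\cup J}a\min\{r_m,M+2\}\le1-\nu.\tag{4.5}$$

On the other hand, (4.3) at the $a$-center reads

$$\int_{I\cup J}a_m/r_m\le1.\tag{4.6}$$

For all $r>0$,

$$\min\{(r-1)^2/r,\,M\}\le1/r+\min\{r,M+2\}-2.$$

Put $r=r_m$, multiply by $a_m$, and integrate over $I\cup J$. Against uniformly bounded functions, $a_m$ may be replaced by $a$ in the limit. By (4.5) and (4.6), the upper limit in (4.4) is at most $1+(1-\nu)-2(1-\nu)=\nu$.

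If $\nu=0$, then (4.4) gives $r_m\to1$ in measure on $I\cup J$. With (i), this proves convergence in measure. The function $\zeta_m^{-1}(\tilde xw_m+x_m\tilde w)$ equals $a_m/r_m$ on $I\cup J$ and vanishes elsewhere. It tends to $a$ in measure and has integral at most $1$, so Scheffé's lemma completes the proof. ∎

COROLLARY 4A. *Let $f$ be as in Corollary 1A, and let $\Gamma=\Gamma_f$. Suppose $f$ and $f^+$ have minimizers whose sum is strictly positive. If $z_m\to0$ in a direction $a>0$, then $(x_m,w_m)$ converges in measure to the $a$-center, whose components minimize $f$ and $f^+$.*

*Proof.* The function $f(x)+f^+(w)$ is convex, lower semicontinuous and nonnegative, and it equals $\zeta_m$ at $(x_m,w_m)$. It therefore vanishes at all averaged limits, and its zeros are exactly the pairs of minimizers. For such a pair $(x,w)$ and any $(x',w')\in\Gamma_f$,

$$\int(xw'+x'w)\le f(x)+f^+(w')+f(x')+f^+(w)=\int x'w'.$$

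So pairs of minimizers lie in $S$, and $\nu=0$. Theorem 4 gives convergence, and the limit is an averaged limit. ∎

We now return to the operator $T$. Let $S_T$ be the set of pairs $(x,w)$ such that $w\preceq y$ for some solution $(x,y)$ of $(C_0)$.

THEOREM 5. *Let $X$ be a reflexive function space, let $T$ be maximal monotone and satisfy* (H), *and take $\Gamma=\Gamma_T$. Let $z_m\to0$ in the direction $a$, and let $(x_m,y_m)$ solve $(C_{z_m})$.*

(i) *The set $S_T$ is contained in $S$ and contains the $a$-center, and its projections have supports $I$ and $J$. If $X$ is solid, the $a$-center solves $(C_0)$, and $I,J$ are the largest supports of the components of solutions of $(C_0)$.*

(ii) *The sequence $(x_m,y_m)$ is bounded, and each weak subsequential limit $(x^0,y^0)$ solves $(C_0)$. There is $w^0\preceq y^0$, equal to $y^0$ if $X$ is solid, such that $\sigma(x^0)=I$, $\sigma(w^0)=J$, and*

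$$\int_Ia\,x/x^0+\int_Ja\,w/w^0\le1\qquad\forall(x,w)\in S_T.$$

(iii) *Suppose $\nu=0$, as is the case when $x+w>0$ for some $(x,w)\in S_T$. Then $x_m\to\tilde x$ weakly and in measure. If $X$ is solid, also $y_m\to\tilde w$ weakly and in measure.*

*Proof.* Let $(x,y)$ solve $(C_0)$ and let $w\preceq y$. Let $(x',y')$ solve $(C_{z'})$ with $z'>0$, and put $w'=z'/x'$. Then

$$\int(xw'+x'w)\le\langle x,y'\rangle+\langle x',y\rangle\le\int z'.$$

Thus $S_T\subset S$.

Boundedness follows from Theorem 2. Suppose a subsequence converges weakly to $(x^0,y^0)$, which then lies in $K$. Since $\varphi(x_m,y_m)=\zeta_m\to0$, weak lower semicontinuity and (3.2) give

$$0\le\langle x^0,y^0\rangle\le\varphi(x^0,y^0)\le0.$$

So $(x^0,y^0)$ solves $(C_0)$.

By Mazur's theorem, some average of the subsequence converges in norm. Average $w_m=z_m/x_m$ with the same coefficients, apply (A) to average once more, and pass to a subsequence. This produces an averaged limit of the form $(x^0,w^0)$. Since $w_m\preceq y_m$, Fatou's lemma gives $w^0\preceq y^0$. If $X$ is solid, then $w_m=y_m$, so $w^0=y^0$. Proposition 3 now gives (ii), along with the assertions about supports in (i).

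Part (iii) follows from Theorem 4 and Lemma 1.

It remains to locate the $a$-center. This is trivial if $I\cup J$ is null. Otherwise, replace $a$ by $a1_{I\cup J}/(1-\nu)$, which has the same center, and take a sequence in $L^1_{++}$ tending to $0$ in this new direction. By Theorem 4, a subsequence of the corresponding pairs converges a.e. to the center. All its averaged limits equal the center. By the preceding argument, one of them lies in $S_T$, and solves $(C_0)$ if $X$ is solid. ∎

For example, let $X=L^p(\mu)$ with $1<p<\infty$. If (H) holds and $(C_0)$ has a solution with $x+y>0$, then for every strictly positive probability density $a$ the whole trajectory $(x^{\zeta a},y^{\zeta a})$ converges to the $a$-center as $\zeta\downarrow0$, weakly and in measure.

**5. Differences from the finite-dimensional theory.** The first example shows that (H) cannot be replaced by the existence of a strictly positive pair in $T$. It also shows that Theorems 2 and 5 fail for the norm topology.

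EXAMPLE 1. Let $X=\ell^2$ and $c_k=2^{-k}$ for $k\ge1$. For $f=\langle\cdot,c\rangle$, the graph of $\partial f$ contains the strictly positive pair $(c,c)$. Yet $(C_z)$ has no solution for $z=c$, since it would require $x=(1,1,\dots)$.

Now let $f=\langle\cdot,c\rangle+\psi_B$, where $B$ is the unit ball. Then $f^*(y)=\|y-c\|$, so (H) holds by Corollary 2A. The only solution of $(C_0)$ is $(0,c)$, which is strictly complementary. If $\|x^z\|<1$, then $y^z=c$ and $x^z=z/c$. Hence $\|x^z\|=1$ whenever $z/c\notin B$.

In particular $\|x^{\zeta c}\|=1$ for all $\zeta>0$, although $x^{\zeta c}\to0$ weakly. Likewise, with $e_m$ the $m$th unit vector, $z_m=c^2+c_me_m$ tends to $c^2$ in $\ell^1$. But $\|x^{z_m}\|=1$, whereas $x^{c^2}=c$ has norm less than $1$.

The relaxation (3.1) is unavoidable when $X$ is not solid.

EXAMPLE 2. Let $X$ consist of the affine functions on $[0,1]$, with Lebesgue measure. Let $T=X\times\{y_0\}$, where $y_0$ is evaluation at $1/4$. Since $y_0$ is interior to $Q^*$, condition (H) holds. Take $z(t)=t$. If $y_0$ were integration against $z/x$ for some $x\in Q$, then $z/x$ would be a probability density with mean $1/4$. But $t/x(t)$ is nondecreasing, so its mean would be at least $1/2$.

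Finally, reflexivity is needed if the solutions are to lie in $X\times X^*$.

EXAMPLE 3. Let $X$ be a nonreflexive solid function space whose dual consists of functions, such as $L^1[0,1]$. By James's theorem [10], some $c\in X^*$ does not attain its norm. By solidity, neither does $|c|$. Put

$$f(x)=\tfrac12\|x\|^2-\langle x,|c|\rangle.$$

Both $f$ and $f^*$ are finite everywhere, so the two domain conditions of Corollary 2A hold. A solution of $(C_0)$ would attain $\inf_Qf=-\frac12\|c\|^2$, and $|c|$ would then attain its norm. So $(C_0)$ has no solution.

McLinden also proved convergence without strict complementarity when $f$ is polyhedral [14, Theorem 10]. We have not extended that result. When $\nu>0$, our conclusions are limited to Proposition 3, Theorem 4(i)–(ii) and Theorem 5(i)–(ii).
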